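\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}

\title{The spectrum of dense partially random graphs\\ without counting cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Risau-Gusman's first order
description of the adjacency spectrum of dense partially random graphs. Here
$N$ vertices on a periodic lattice are joined independently, with a fixed
probability $p_1$ inside neighbourhoods of size proportional to $N$ and $p_2$
outside them. In every fixed dimension, unless the graph is deterministic, the
small eigenvalues follow a semicircle law whose width is of order $\sqrt N$.
Apart from the first one, the eigenvalues much larger than $\sqrt N$ are
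asymptotic to those of the substrate multiplied by $p_1-p_2$. We write the
random part of the matrix in terms of a raising operator and check that this
operator is nearly an isometry. One lemma then replaces the separate proofs of
the semicircle law, of its concentration and of the sharp norm bound. It also
locates the outlying eigenvalues of order $\sqrt N$, for which the rescaling
rule has to be corrected.
\end{abstract}

\section{Introduction}

The links of a real network are seldom completely regular or completely
haphazard. Lattices describe the first extreme and the random graphs of
Erd\H{o}s and R\'enyi~\cite{ER} the second. The small world graphs of Watts and
Strogatz~\cite{WS} lie in between, and numerical work~\cite{farkas} showed that
their spectra keep traces of both. A semicircle law for that model was proved
only recently~\cite{MO}, for degrees that are $o(N)$ and a diverging number of
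rewired links per vertex.

In 2004 Risau-Gusman~\cite{RG} introduced a dense relative of these graphs, the
\emph{dense partially random graphs} (DPRGs). His main result describes their
adjacency spectrum to first order in the number $N$ of vertices. It consists of
a semicircle of explicit width $\sigma\asymp\sqrt N$ and of a discrete part
that is a rescaled copy of the spectrum of the ordered substrate. On a ring,
the discrete part holds a number of eigenvalues of order $\sqrt N$. He computed
the moments by enumerating cycles. The semicircular shape was then assumed,
fitted to the second moment, and tested on the ring against the fourth moment
and simulations. In higher dimensions it was left as a conjecture.

Today one can assemble a rigorous proof from general theorems. One subtracts
the mean from the adjacency matrix and applies to the remainder the semicircle
law for unequal variances~\cite{wigner,GNT,zhu} and a sharp bound on the
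norm~\cite{FK,BvH,LvHY}. To follow the discrete eigenvalues down to the edge of
the semicircle one also needs an isotropic law, as in~\cite{huang,GHLZ}. The
difficulty lies in these theorems, each of which has its own proof.

In this article all three inputs are obtained from one elementary lemma. We let
the random matrix act on vectors whose entries are polynomials in the edge
variables, a device that Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and
Wang~\cite{fock} use to bound the norms of Gaussian matrices. The matrix then
either creates an edge or acts on one that is already there. At low degree
there are few edges of the second kind, and this makes the creation operator
nearly an isometry. Besides linear algebra, the proof uses only Markov's
inequality and the Weierstrass approximation theorem.

Section~\ref{sec:model} fixes the model and the assumptions.
Section~\ref{sec:spectrum} proves the result of~\cite{RG} in every fixed
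dimension (Theorem~\ref{thm:main}). It then shows that the rescaling rule needs
a correction for eigenvalues comparable to $\sigma$ (Theorem~\ref{thm:edge}),
and compares the proof with earlier ones. Section~\ref{sec:appli} recovers the
mixing rate, and Section~\ref{sec:conclu} concludes.

\section{The model}\label{sec:model}

Fix a dimension $d\ge1$ and probabilities $p_1,p_2$. The vertex set is
$V=(\mathbb Z/n\mathbb Z)^d$, with $N=n^d\to\infty$. Take odd integers
$k_1,\dots,k_d\le n$ with $k_a/n\to\gamma_a$, and suppose that
$\gamma=\prod_a\gamma_a$ lies in $(0,1)$. In the \emph{substrate}, each vertex
is joined to the $k=\prod_a k_a-1$ other vertices of the box with sides
$k_1,\dots,k_d$ centred on it. In the DPRG, pairs of distinct vertices are
joined independently, with probability $p_1$ if they are adjacent in the
substrate and $p_2$ otherwise.

Let $A^c$ and $A$ be the adjacency matrices of the substrate and of the DPRG,
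and let $J$ be the matrix of ones. The mean of $A$ is
\begin{equation}\label{eq:B}
B=(p_1-p_2)A^c+p_2(J-I).
\end{equation}
The degree of every vertex has the same variance,
\[
s^2=kp_1(1-p_1)+(N-1-k)p_2(1-p_2).
\]
We assume throughout that at least one of $p_1,p_2$ lies in $(0,1)$, since
otherwise $A=B$. Then $s\asymp\sqrt N$. With
$\gamma_*=\gamma p_1+(1-\gamma)p_2$, the width found in~\cite{RG} is
\[
\sigma:=2s\sim
2\sqrt{N\big(\gamma_*-\gamma_*^2-(\gamma-\gamma^2)(p_1-p_2)^2\big)}.
\]
We define the normalized random part $X$ by
\[
A=B+sX .
\]
An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with
probability $O(N^{-c})$ for every $c$.

\section{Spectrum of the graph}\label{sec:spectrum}

We write $\lambda_1\ge\dots\ge\lambda_N$ for the eigenvalues of $A$ and
$\theta_1\ge\dots\ge\theta_N$ for those of $B$. We treat $B$ first, then $X$,
and finally their sum.

\subsection{Circulant graphs}

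Plane waves diagonalize $A^c$ and $J$. Label them by integer vectors $m$ with
$-n/2<m_a\le n/2$. Summing a geometric series in each direction gives the
eigenvalues of the substrate,
\[
\lambda^c_m=-1+\prod_{a=1}^d\frac{\sin(\pi m_ak_a/n)}{\sin(\pi m_a/n)},
\]
where a factor with $m_a=0$ equals $k_a$. By Eq.~\eqref{eq:B}, the $\theta_q$
are the numbers
\begin{equation}\label{eq:beta}
\beta_0=p_1k+p_2(N-1-k)\sim\gamma_*N,\qquad
\beta_m=(p_1-p_2)\lambda^c_m-p_2\quad(m\ne0),
\end{equation}
arranged in decreasing order. On the ring ($d=1$), for fixed $m\neq0$, we have
$\beta_m/N\to(p_1-p_2)\sin(\pi m\gamma)/(\pi m)$.

Let $\nu(x)$ be the number of $q$ with $|\theta_q|>x$. The $a$th factor in the
product has modulus at most $n/\max(1,2|m_a|)$. Summing over $m$ gives
\begin{equation}\label{eq:sum}
\sum_q|\theta_q|=O(N\log^dN),\qquad\text{and hence}\qquad
\nu(x)=O(x^{-1}N\log^dN).
\end{equation}
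On the ring, if $p_1\ne p_2$, then more precisely
\begin{equation}\label{eq:count}
\nu(c\sqrt N)\asymp\sqrt N\qquad\text{for each fixed }c>0.
\end{equation}
The upper bound follows from $|\lambda_m^c+1|\le N/(2|m|)$. For the lower bound
put $\alpha=\pi k_1/N\to\pi\gamma$. Since
$\sin\alpha\le|\sin m\alpha|+|\sin(m+1)\alpha|$, one of any two consecutive
positive values of $m$ satisfies $|\lambda^c_m+1|\ge N\sin\alpha/(2\pi m)$.

\subsection{The random part}

In this subsection an \emph{edge} $ij$ is an unordered pair with $0<B_{ij}<1$,
and sums run over such pairs only. All other entries of $X$ vanish. For each
edge write $X_{ij}=w_{ij}\chi_{ij}$, where
$w_{ij}=\sqrt{B_{ij}(1-B_{ij})}/s$, so that $\chi_{ij}$ has mean $0$ and
variance $1$. Then
\begin{equation}\label{eq:w}
\sum_jw_{ij}^2=1,\qquad w_{ij}\le\frac1s,\qquad
X_{ij}\chi_{ij}=w_{ij}+\frac{1-2B_{ij}}{s}\,\chi_{ij}.
\end{equation}
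The last identity is a rewriting of $A_{ij}^2=A_{ij}$.

Consider the finite dimensional space of $\mathbb R^V$-valued functions of the
random graph, with inner product $\E[f\cdot g]$. By independence it has the
orthonormal basis
\[
\ket{F,i}=\Big(\prod_{jl\in F}\chi_{jl}\Big)e_i ,
\]
where $F$ is a set of edges and $e_i$ is the coordinate vector of a vertex $i$.
We call $|F|$ the \emph{degree}. Any $V\times V$ matrix, fixed or depending on
the graph, acts on this space by multiplication. By Eq.~\eqref{eq:w} the action
of $X$ is
\[
X=C+C^*+D,
\]
where
\begin{align*}
C\ket{F,i}&=\sum_{j:\,ij\notin F}w_{ij}\ket{F+ij,j},\\
C^*\ket{F,i}&=\sum_{j:\,ij\in F}w_{ij}\ket{F-ij,j},\\
D\ket{F,i}&=\sum_{j:\,ij\in F}\frac{1-2B_{ij}}{s}\ket{F,j}.
\end{align*}
Thus $C$ raises the degree by one, its adjoint $C^*$ lowers it by one, and the
symmetric operator $D$ preserves it. We denote by $\|S\|_L$ the norm of an
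operator $S$ restricted to the vectors of degree at most $L$.

\begin{lemma}\label{lem:op}
For every $L$ and every deterministic orthogonal projection $P$ of
$\mathbb R^V$,
\[
\|D\|_L\le\frac Ls,\qquad
\|C^*C-I\|_L\le\frac{3L}{s^2},\qquad
\|C^*P\|_L^2\le\frac{2L\Tr P}{s^2}.
\]
\end{lemma}

\begin{proof}
The norm of a symmetric matrix is at most its largest absolute column sum. The
sum defining $D$ has at most $|F|$ terms, with coefficients of modulus at most
$1/s$. This gives the first bound.

In $C^*C$, the edge removed is either the one just created or an edge of $F$.
Since $\sum_jw_{ij}^2=1$,
\[
(C^*C-I)\ket{F,i}=-\sum_{j:\,ij\in F}w_{ij}^2\ket{F,i}
+\sum_{(j,l):\,jl\in F,\ ij\notin F}w_{ij}w_{jl}\ket{F+ij-jl,l}.
\]
There are at most $|F|+2|F|$ terms, with coefficients of modulus at most
$1/s^2$. As $C^*C-I$ is symmetric and preserves the degree, the second bound
follows.

Finally let $f=\sum_{F,i}f_F(i)\ket{F,i}$ have degree at most $L$, with
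$f_F\in\mathbb R^V$. The coefficient of $\ket{F,i}$ in $C^*Pf$ is
$\sum_{j:\,ij\notin F}w_{ij}\,(Pe_j)\cdot f_{F+ij}$. Since
$\sum_j|Pe_j|^2=\Tr P$, the Cauchy--Schwarz inequality bounds its square by
\[
\frac{\Tr P}{s^2}\sum_{j:\,ij\notin F}|f_{F+ij}|^2 .
\]
When we sum over $F$ and $i$, each set $F'$ occurs as $F+ij$ exactly $2|F'|$
times. This gives the third bound.
\end{proof}

To use the lemma we introduce the Chebyshev polynomials
\[
U_0=1,\qquad U_1=x,\qquad U_{r+1}=xU_r-U_{r-1}.
\]
They satisfy $U_r(2\cos\phi)=\sin((r+1)\phi)/\sin\phi$. For the semicircle law
$d\mu=\frac1{2\pi}\sqrt{4-x^2}\,dx$ on $[-2,2]$ we therefore have
\begin{equation}\label{eq:orth}
\int U_r\,d\mu=\frac2\pi\int_0^\pi\sin((r+1)\phi)\sin\phi\,d\phi=0
\qquad(r\ge1).
\end{equation}
Below, $\|Y\|$ is the usual spectral norm of a realization of a matrix $Y$.

\begin{lemma}\label{lem:prob}
Fix $\epsilon>0$ and $r\ge1$. For every deterministic orthogonal projection $P$
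of rank at most $N^{2/3}$, w.o.p.
\[
\|X\|\le2+\epsilon\qquad\text{and}\qquad\|PU_r(X)P\|\le\epsilon .
\]
The bound on the probability of failure is uniform in $P$.
\end{lemma}

\begin{proof}
Write $S\approx S'$ if $\|S-S'\|_L\to0$, uniformly in $P$, whenever
$L=O(\log^2N)$. Lemma~\ref{lem:op} says that
\[
D\approx0,\qquad C^*C\approx I,\qquad C^*P\approx0,
\]
and taking adjoints gives $PC\approx0$. The second relation shows that
$\|C\|_L\le1+o(1)$ for such $L$. The same then holds for $C^*$, and so
\begin{equation}\label{eq:two}
\|X\|_L\le2+o(1).
\end{equation}
All these operators are bounded in this range and raise the degree by at most
one, so a relation $\approx$ may be multiplied by any of them.

We claim that $U_r(X)P\approx C^rP$. This is clear for $r=0$, and for $r=1$ it
follows from $C^*P\approx0$. For $r\ge1$ the induction step is
\[
U_{r+1}(X)P\approx(C+C^*)C^rP-C^{r-1}P\approx C^{r+1}P .
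\]
Multiplying on the left by $P$, we obtain
\begin{equation}\label{eq:zero}
PU_r(X)P\approx0\qquad(r\ge1).
\end{equation}

Now let $(Y,b)$ be $(X,2)$ or $(PU_r(X)P,0)$, and put
$\ell=\lceil\log^2N\rceil$. The symmetric matrix $Y$ raises the degree by at
most $r$, and $e_i=\ket{\emptyset,i}$ has degree $0$. By Eqs.~\eqref{eq:two}
and~\eqref{eq:zero},
\[
\E\|Y\|^{2\ell}\le\E\Tr Y^{2\ell}=\sum_i\E|Y^\ell e_i|^2
\le N\|Y\|_{r\ell}^{2\ell}\le N(b+\epsilon/2)^{2\ell}
\]
for large $N$. By Markov's inequality the probability that $\|Y\|>b+\epsilon$
is at most $N\big(\frac{b+\epsilon/2}{b+\epsilon}\big)^{2\ell}$, which decays
faster than every power of $N$.
\end{proof}

\subsection{Dense partially random graphs}

Adding the two parts gives the whole distribution. We write
$M_r=N^{-1}\E\Tr A^r$ and $M_r^c=N^{-1}\Tr (A^c)^r$ for the moments.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, fix $\epsilon>0$ and a
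Lipschitz function $g$. Statements (a)--(c) hold w.o.p.
\begin{enumerate}
\item[(a)] \emph{Continuous part.} The eigenvalues follow the semicircle law
with density $\frac{2}{\pi\sigma^2}\sqrt{\sigma^2-\lambda^2}$, in the sense
that
\[
\Big|\frac1N\sum_qg(\lambda_q/s)-\int g\,d\mu\Big|\le\epsilon .
\]
\item[(b)] \emph{Discrete part.} For all $q$,
$|\lambda_q-\theta_q|\le(1+\epsilon)\sigma$. In particular
$\lambda_1\sim\gamma_*N$, and the other eigenvalues with $|\lambda|\gg\sqrt N$
are asymptotic, with multiplicities, to the numbers $(p_1-p_2)\lambda^c_m$,
$m\ne0$, of that size.
\item[(c)] \emph{Size of the discrete part.} The number of eigenvalues with
$|\lambda|>(1+\epsilon)\sigma$ is $O(\sqrt N\log^dN)$. If $d=1$ and
$p_1\ne p_2$, it is of exact order $\sqrt N$.
\end{enumerate}
Moreover, for each fixed $r\ge3$,
\begin{equation}\label{eq:mom}
M_r=(p_1-p_2)^r\big(M_r^c-\gamma^rN^{r-1}\big)+\gamma_*^rN^{r-1}+o(N^{r-1}).
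\end{equation}
\end{theorem}

\begin{proof}
(a) Apply Lemma~\ref{lem:prob} to the $N$ projections $P=e_ie_i^{\mathsf T}$.
For each $r\ge1$ and $\delta>0$ it gives $|N^{-1}\Tr U_r(X)|\le\delta$ w.o.p.
The polynomials $U_0,U_1,\dots$ form a basis, so by Eq.~\eqref{eq:orth},
\[
\Big|\frac1N\Tr g(X)-\int g\,d\mu\Big|\le\delta\qquad\text{w.o.p.}
\]
for every polynomial $g$ and every $\delta>0$. Since $\|X\|\le3$ w.o.p.,
uniform approximation on $[-3,3]$ extends this to continuous $g$.

To pass from $sX$ to $A$, add the positive part of $B$ and then subtract its
negative part. In each step all the ordered eigenvalues move in the same
direction, so their total displacement is the absolute change in the trace. The
two steps together displace them by at most $\sum_q|\theta_q|$, which is
$o(Ns)$ by Eq.~\eqref{eq:sum}. As $g$ is Lipschitz, (a) follows.

(b) By Weyl's inequality, $|\lambda_q-\theta_q|\le s\|X\|$. Now use
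Lemma~\ref{lem:prob} and Eq.~\eqref{eq:beta}.

(c) By (b), applied with $\epsilon/2$, the number lies between
$\nu((2+2\epsilon)\sigma)$ and $\nu(\epsilon\sigma/2)$. Now use
Eqs.~\eqref{eq:sum} and~\eqref{eq:count}.

For the moments, all but $O(N^{r-1})$ of the terms
$A_{i_1i_2}\cdots A_{i_ri_1}$ of $\Tr A^r$ have distinct indices. For $r\ge3$
the factors of such a term are independent. Since $B+p_2I$ has entries in
$[0,1]$ and agrees with $\E A$ off the diagonal,
\begin{align*}
NM_r&=\Tr(B+p_2I)^r+O(N^{r-1})\\
&=(p_1-p_2)^r(NM_r^c-k^r)+(\beta_0+p_2)^r+O(N^{r-1})
\end{align*}
by Eq.~\eqref{eq:beta}. This gives Eq.~\eqref{eq:mom}.
\end{proof}

Since $|\lambda_q|\le N$ always, the exceptional events contribute nothing to
the limits of ensemble averages. Statements (a)--(c) therefore also hold on
average, which is the form considered in~\cite{RG}.

\subsection{Eigenvalues near the semicircle}

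The proof of the main result is now complete. The formula for the density
in~\cite{RG} is written with the unshifted values $(p_1-p_2)\lambda_m^c$ all
the way down to $|\lambda|=\sigma$. At that scale it cannot be taken literally,
and Lemma~\ref{lem:prob} gives the correct positions.

\begin{theorem}\label{thm:edge}
Under the same assumptions, fix $\epsilon\in(0,1)$. W.o.p., for all $q$,
\[
\Big|\lambda_q-\theta_q-\frac{s^2}{\theta_q}\Big|\le\epsilon s
\quad\text{if }|\theta_q|>s,
\qquad\quad
|\lambda_q|\le(2+\epsilon)s\quad\text{if }|\theta_q|\le s .
\]
\end{theorem}

\begin{proof}
Let $P$ project on the eigenvectors of $B$ with $|\theta_q|>N^{2/5}$. By
Eq.~\eqref{eq:sum} its rank is at most $N^{2/3}$ for large $N$. Put $T=PB/s$
and $\tau_q=\theta_q/s$. By Weyl's inequality the ordered eigenvalues $y_q$ of
$X+T$ satisfy $y_q=\lambda_q/s+O(N^{-1/10})$.

Let $\varphi(t)=t+1/t$, $\delta=\epsilon/5$ and $u=1+\delta/2$. W.o.p.\
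$\|X\|\le\varphi(u)$. Then $\|U_r(X)\|\le(r+1)u^r$ for all $r$, because
$U_r(v+1/v)=v^r+v^{r-2}+\dots+v^{-r}$ for complex $v\ne0$. For $t\ge1+\delta$
the recurrence of the $U_r$ gives the convergent expansion
\[
(\varphi(t)-X)^{-1}=\sum_{r\ge0}t^{-r-1}U_r(X).
\]
Let $K$ be the compression of this matrix to the range of $P$. Then
\[
t^2\,\|K-t^{-1}\|\le\sum_{r\ge1}(1+\delta)^{1-r}\|PU_r(X)P\| .
\]
The right side does not depend on $t$ and is dominated by a fixed convergent
series. Applying Lemma~\ref{lem:prob} to finitely many terms, we see that it is
at most $\delta/2$ w.o.p. Hence $\|K^{-1}-t\|\le\delta$ for all $t\ge1+\delta$.

The block of $\varphi(t)-X-T$ on $\ker P$ is positive definite, and its Schur
complement is $K^{-1}-T$. So $\varphi(t)-X-T$ and $K^{-1}-T$ have equally many
negative eigenvalues. It follows that
\[
\#\{q:\tau_q>t+\delta\}\le\#\{q:y_q>\varphi(t)\}\le\#\{q:\tau_q>t-\delta\}
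\qquad(t\ge1+\delta).
\]
Note that $0\le\varphi'\le1$ on $[1,\infty)$. The choice
$t=\max(\tau_q,1)+\delta$ gives $y_q\le\varphi(\max(\tau_q,1))+\delta$. If
$\tau_q\ge1+3\delta$, the choice $t=\tau_q-2\delta$ gives
$y_q\ge\varphi(\tau_q)-2\delta$. If $1<\tau_q<1+3\delta$, then $q\le N^{2/3}$,
and Theorem~\ref{thm:main}(a) gives
$\lambda_q/s\ge2-\delta\ge\varphi(\tau_q)-4\delta$. The same argument applied
to $-A$ supplies the remaining inequalities.
\end{proof}

Thus an eigenvalue leaves the semicircle when $|\theta_q|$ passes $\sigma/2$,
and one with $\theta_q=\sigma$ is found near $5\sigma/4$. The term
$s^2/\theta_q$ has the form of the second order correction in~\cite{RG}. For
$\theta_q$ of order $N$ it is smaller than our error term, and we make no claim
about that $O(1)$ correction. It served in~\cite{RG} as a test of the
semicircle law, which is proved here directly.

\subsection{Comparisons}

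Splitting $A$ into its mean and a centred part, and then using Weyl's
inequality, is standard; see for example~\cite{CCH}. The simplification lies in
the treatment of the centred part.

A recent and streamlined version of the usual route is that of Geng, He, Liu
and Zou~\cite{GHLZ}, for a mean of fixed rank. They import the semicircle law,
import the sharp moment bound of~\cite{LvHY}, and prove an isotropic law with
the help of a resampling inequality. The proof of the semicircle law by
moments~\cite{zhu} classifies closed walks, counts plane trees, and makes a
second count to obtain concentration. Proofs by resolvents need concentration
and the stability of a self-consistent equation. The sharp norm bounds
of~\cite{FK,BvH,LvHY} require a further analysis of walks of growing length. A
net argument is shorter, but it loses the constant $2$ and so does not identify
$\sigma$ as the place where the continuous part ends. For means of growing
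rank, Huang~\cite{huang} obtains the analogue of Theorem~\ref{thm:edge} for
Wigner matrices from an isotropic local law and a logarithmic Sobolev
inequality. Lemmas~\ref{lem:op} and~\ref{lem:prob} take the place of all these
inputs. The dimension $d$ plays no role in them.

The closest work in method is~\cite{fock}. There a Gaussian matrix is written
as a creation operator plus its adjoint, and its norm is bounded through the
restrictions of these operators to low degree. Our bound on $\|X\|$ is a
Bernoulli version of that argument. Related operator representations are
discussed in~\cite{fock}, and one for independent entries is used
in~\cite{twosided}. That a unilateral shift plus its adjoint has the semicircle
law is a basic fact of free probability~\cite{VDN}. The splitting into raising,
lowering and preserving parts is known as quantum decomposition~\cite{HO}, and
Chebyshev polynomials of random matrices are familiar from the study of
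nonbacktracking walks~\cite{sodin}. The reduction to a compressed resolvent in
Theorem~\ref{thm:edge} follows~\cite{BGN,huang}.

What we add is to use $C^*C\approx I$ as an identity, and not only as an upper
bound, together with $C^*P\approx0$. The computation that bounds the norm then
also gives the semicircle law, its concentration, and an isotropic law on
subspaces of growing dimension.

\section{An application}\label{sec:appli}

The mixing rate of the random walk on the graph is the largest modulus of a
nontrivial eigenvalue of $\Delta^{-1/2}A\Delta^{-1/2}$, where $\Delta$ is the
diagonal matrix of vertex degrees. By Hoeffding's inequality~\cite{hoeffding},
a vertex degree differs from its mean by more than $x$ with probability at most
$2e^{-2x^2/N}$. So w.o.p.\ all of them are $(\gamma_*+o(1))N$, and by
Lemma~\ref{lem:prob} the matrix differs from $B/(\gamma_*N)$ by $o(1)$ in norm.
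On the ring, Eq.~\eqref{eq:beta} and the inequalities
$|\lambda_m^c+1|\le N/(2|m|)$ and $|\sin\pi m\gamma|\le|m|\sin\pi\gamma$ show
that the mixing rate tends in probability to
\[
|p_1-p_2|\,\frac{\sin\pi\gamma}{\pi\gamma_*}.
\]
For $\gamma_*=\gamma$ and $p_1\ge p_2$ this is the value given in~\cite{RG}.

\section{Conclusions}\label{sec:conclu}

For fixed edge probabilities and in any fixed dimension, we have proved that
the spectrum of a nondeterministic DPRG consists of a semicircle of width
$\sigma$ and a discrete part that follows the rescaled substrate at scales much
larger than $\sqrt N$. At the scale $\sqrt N$, a value $\theta$ with
$|\theta|>\sigma/2$ moves to $\theta+\sigma^2/(4\theta)$, up to $o(\sqrt N)$.

The geometry of the substrate entered only through the eigenvalues of the mean.
For the random part we used only that the edges are independent and that all
vertex degrees have the same variance, of order $N$. Independence is essential
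to the argument, which therefore does not cover graphs built by sequential
rewiring.

\end{document}
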